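# An Elementary Proof of Weak Convergence for Reweighted Quantile Regression Discontinuity Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy balancing weights allow covariates to improve the precision of quantile regression discontinuity estimators without changing the estimand. Ma, Sasaki, and Yu (2026) establish this through a Gaussian limit theorem for the reweighted quantile process. This paper gives a short proof of their theorem that uses no duality, Vapnik–Chervonenkis theory, or entropy bounds. Uniformity in the quantile index comes from one application of Doob's inequality, and the Cauchy–Schwarz inequality carries it over to estimated weights. The proof covers every Cressie–Read divergence and removes a logarithmic bandwidth condition. The corresponding results for mean discontinuities and kinks follow from the same expansion of the weights.

## 1 Introduction

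Empirical studies based on regression discontinuity designs (RDDs) routinely use covariates to gain precision. For mean effects, Calonico, Cattaneo, Farrell, and Titiunik (2019, CCFT) justify adding the covariates to the local regression. For quantile effects, the same practice can change the probability limit. Ma, Sasaki, and Yu (2026, MSY) instead reweight the local objective, using a version of the entropy balancing (EB) weights of Hainmueller (2012). Their main result (MSY, Theorem 2) states that the reweighted quantile RDD estimator converges, as a process in the quantile index, to a Gaussian limit whose variance is no larger than without covariates.

This paper gives a simpler proof of that result. MSY's proof, the only one we know of, first expands the multiplier of a dual problem. It then controls seven Vapnik–Chervonenkis-type function classes, using two entropy-based maximal inequalities and a Donsker theorem for classes that change with the sample size.

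We replace these steps with three observations. First, the rescaled EB weights lie within Euclidean distance $o_p(1)$ of a least-squares residual vector, as a convexity argument in the primal problem shows. Second, any weights within distance $O_p(1)$ of the vector of ones preserve the equicontinuity of a local empirical process, however they depend on the data. The particular form of the EB weights is therefore needed only at a fixed quantile. Third, on a short interval of scores, perturbing the regression coefficients amounts to shifting the quantile index. The uniform linearization of the estimator thus follows from equicontinuity in that single index, which weak convergence requires anyway.

The resulting theorem has MSY's full conclusion under their assumptions, without their condition $\log(n)/\sqrt{nh}\to0$. We also obtain their Theorems 1 and 5, on the mean RDD and the regression kink design (RKD). We do not treat their extensions to the bootstrap and to quantile-dependent bandwidths.

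Our tools are classical. Locating a minimizer by monotonicity or convexity is the method of Jurečková (1977), Pollard (1991), and Hjort and Pollard (1993), which Kato (2009) extends to processes. Fourth-moment bounds and monotone bracketing are standard for weighted empirical processes (Koul, 2002); see Gutenbrunner and Jurečková (1992) for regression quantile processes. The martingale we use can be found in Shorack and Wellner (1986). That different divergences agree to first order is known from Deville and Särndal (1992) and Newey and Smith (2004). Our contribution is the reduction described above.

Among related results, Qu and Yoon (2019) treat the quantile RDD without covariates, and Ma and Yu (2020) relate empirical likelihood to the CCFT estimator. Irish, Zubizarreta, and Luedtke (2026) analyze quadratic balancing weights by the functional delta method, in randomized trials with bounded covariates. We invoke none of these limit theorems. All proofs are in the supplement below.

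**Notation.** The score $X$ has density $f_X$, and the cutoff $0$ is interior to its support. The index $s\in\{+,-\}$ denotes a side of the cutoff and is also read as $\pm1$. For a random vector $A$, let $\mu_A(x):=\mathrm E[A\mid X=x]$. Let $\mu^{(j)}_{A,s}$ be the limit of its $j$-th derivative as $x\to0$ from side $s$, with $\mu_{A,s}:=\mu^{(0)}_{A,s}$. The one-sided limits of conditional variances and covariances are $\mathrm{Var}_s$ and $\mathrm{Cov}_s$.

For a vector $x$, we write $x^{[j]}$ for its $j$-th coordinate, $\|x\|$ for its Euclidean norm, and $\|x\|_q$ for its $\ell^q$ norm. Let $\mathrm e_j$ be the $j$-th unit vector and $\iota:=(1,\dots,1)^\top\in\mathbb R^n$. "Wpa1" means with probability approaching one, and $\rightsquigarrow$ denotes weak convergence. Probabilities are outer probabilities where necessary.

## 2 Covariate adjustment framework

The estimators and assumptions in this paper are those of MSY. The data $(Y_i,X_i,Z_i)$, $i=1,\dots,n$, are i.i.d. copies of an outcome $Y$, the score $X$, and a covariate vector $Z$. Let $B:=(Y,Z^\top)^\top$, and let $\mathbb B_0$ be a neighborhood of $0$ with $0$ removed. Smoothness conditions on $\mathbb B_0$ apply to each side separately.

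**Assumption 1.** The functions $\mu_Z$ and $f_X$ are continuous at $0$, and $\varphi:=f_X(0)>0$.

**Assumption 2.** The kernel $K$ is a continuous, even probability density that vanishes outside $[-1,1]$.

**Assumption 3.** For the polynomial order $p\ge1$:

(i) $\mu_B$ has $p+1$ derivatives on $\mathbb B_0$, the last of them uniformly continuous;

(ii) $\mu_{BB^\top}$ is uniformly continuous on $\mathbb B_0$;

(iii) $\mathrm{Var}_s[B]$ is positive definite for both $s$;

(iv) for $x\in\mathbb B_0$, the densities $f_{Z|X}(\cdot\mid x)$ with respect to a measure $\nu$ have a common bound $\bar f$ with $\int\|z\|^{2+\delta}\bar f(z)\,\nu(\mathrm dz)<\infty$ for some $\delta\in(0,1)$, and likewise for $Y$.

In particular, $B$ has bounded conditional moments of order $2+\delta$ near the cutoff, and $\Sigma:=\sum_s\mathrm{Var}_s[Z]$ is positive definite.

### 2.1 Balancing weights

For a bandwidth $h$, write $N:=nh$ and $u_i:=X_i/h$. Let $r(u):=(1,u,\dots,u^p)^\top$ and $k_s(u):=K(u)r(u)\mathbf 1(su>0)$. Define
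$$
\Pi_s:=\frac1N\sum_ik_s(u_i)r(u_i)^\top,\qquad W_i:=\sum_ss\,\mathrm e_1^\top\Pi_s^{-1}k_s(u_i),\qquad V_i:=W_i\,(1,Z_i^\top)^\top .
$$
For a fixed $\varrho\in\mathbb R$, the EB weights $\widehat w$ solve
$$
\min_w\ \frac{1}{n\varrho(1+\varrho)}\sum_i\{(nw_i)^{-\varrho}-1\}\quad\text{subject to}\quad\sum_iw_iV_i=0,\quad\sum_iw_i=1,\quad w_i\ge0. \tag{1}
$$
The objective is $-n^{-1}\sum_i\log(nw_i)$ when $\varrho=0$ and $\sum_iw_i\log(nw_i)$ when $\varrho=-1$.

MSY also use closed-form weights. Let $P$ be the orthogonal projection of $\mathbb R^n$ onto the column space of the matrix $V$ with rows $V_i^\top$. These weights are
$$
\widetilde w:=\frac{\iota-P\iota}{n-\|P\iota\|^2}. \tag{2}
$$

### 2.2 Reweighted estimators

Let $I_i:=\mathbf 1(X_i>0)$, and let $w$ be either $\widehat w$ or $\widetilde w$. Given a loss function $l$, the reweighted local regression is
$$
\min_{b_0,b_1}\ \sum_iw_iK(u_i)\,l\big(Y_i-r(X_i)^\top b_0-I_i\,r(X_i)^\top b_1\big). \tag{3}
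$$
Its limit theory involves the kernel quantities
$$
\Lambda_s:=\int k_sr^\top,\qquad\mathcal K_s:=\mathrm e_1^\top\Lambda_s^{-1}k_s,\qquad\omega:=\int\mathcal K_s^2,\qquad c_s:=\Lambda_s^{-1}\int\frac{k_s(u)\,u^{p+1}}{(p+1)!}\,\mathrm du .
$$
By Assumption 2, $\Lambda_s$ is positive definite and $\omega$ does not depend on $s$.

## 3 Nonlinear estimands: quantile RDD

Let $F(y\mid x)$, $f(y\mid x)$, and $Q(\tau\mid x)$ be the conditional distribution function, density, and quantile function of $Y$ given $X=x$. Fix $\mathcal T:=[\underline\tau,\overline\tau]\subset(0,1)$.

**Assumption 4.**

(i) $Q$ is uniformly continuous on $\mathcal T\times\mathbb B_0$.

(ii) $Q$ has $p+1$ derivatives in $x$, the last of them uniformly continuous on $\mathcal T\times\mathbb B_0$.

(iii) $f$ is uniformly continuous on $\{(y,x):x\in\mathbb B_0,\ y\in\mathrm{supp}(Y\mid X=x)\}$.

(iv) For some $\varepsilon>0$, $f(y\mid x)$ has a positive lower bound over $|y-Q(\tau\mid x)|\le\varepsilon$, $\tau\in\mathcal T$, and $x\in\mathbb B_0$.

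(v) For every $z\in\mathrm{supp}(Z)$, $F_{Y|XZ}(\cdot\mid\cdot,z)$ is uniformly continuous on $\mathbb R\times\mathbb B_0$.

(vi) For every $z\in\mathrm{supp}(Z)$, $f_{Z|X}(z\mid\cdot)$ is uniformly continuous on $\mathbb B_0$.

Let $\kappa_s^{(j)}(\tau)$ and $\varphi_s(\tau)$ be the limits from side $s$ of $\partial_x^jQ(\tau\mid x)$ and $f(Q(\tau\mid x)\mid x)$. By (i)–(iv), $\kappa_s^{(p+1)}$ and $\varphi_s$ are uniform limits and are continuous on $\mathcal T$, and $\varphi_s>0$.

Let $U(\tau):=\tau-\mathbf 1(Y\le Q(\tau\mid X))$. Parts (v) and (vi) serve only to ensure that $\mu_{ZU(\tau),s}$ exists and is continuous in $\tau$. To see that they do, write
$$
\mu_{ZU(\tau)}(x)=\int z\,\{\tau-F_{Y|XZ}(Q(\tau\mid x)\mid x,z)\}\,f_{Z|X}(z\mid x)\,\nu(\mathrm dz).
$$
As a function of $(\tau,x)$, the integrand extends continuously to $x=0$ from each side. For any $\eta>0$, the region $\|z\|\le\eta$ contributes at most $\eta$, and dominated convergence applies on its complement by Assumption 3(iv).

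The estimand is $\vartheta(\tau):=\kappa_+^{(0)}(\tau)-\kappa_-^{(0)}(\tau)$. Its estimator $\widehat\vartheta^{eb}(\tau)$ is the coefficient of $I_i$ in any solution of (3) with the check loss $\rho_\tau(y):=y\{\tau-\mathbf 1(y<0)\}$. Define
$$
\gamma(\tau):=\Sigma^{-1}\sum_s\frac{\mu_{ZU(\tau),s}}{\varphi_s(\tau)},\qquad\mathscr B(\tau):=\sum_ss\,c_s^{[1]}\big\{\kappa_s^{(p+1)}(\tau)-\gamma(\tau)^\top\mu_{Z,s}^{(p+1)}\big\},
$$
and
$$
\mathscr C(\tau,\tau'):=\frac\omega\varphi\sum_s\left\{\frac{\min\{\tau,\tau'\}-\tau\tau'}{\varphi_s(\tau)\varphi_s(\tau')}-\frac{\mu_{ZU(\tau),s}^\top\gamma(\tau')}{\varphi_s(\tau)}-\frac{\gamma(\tau)^\top\mu_{ZU(\tau'),s}}{\varphi_s(\tau')}+\gamma(\tau)^\top\mathrm{Var}_s[Z]\,\gamma(\tau')\right\}.
$$
These are MSY's $\mathscr B_{\star,p}$ and $\mathscr C_{\star,p}$. The following is their Theorem 2, without the logarithmic bandwidth condition.

**Theorem 1.** *Let Assumptions 1–4 hold, with $nh\to\infty$ and $nh^{2p+3}=O(1)$. Then, for the weights $\widehat w$ with any $\varrho\in\mathbb R$ and for the weights $\widetilde w$,*
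$$
\sqrt{nh}\,\big(\widehat\vartheta^{eb}(\cdot)-\vartheta(\cdot)-h^{p+1}\mathscr B(\cdot)\big)\rightsquigarrow\mathbb Z\quad\text{in }\ell^\infty(\mathcal T),
$$
*where $\mathbb Z$ is a tight, mean-zero Gaussian process with covariance $\mathscr C$. In particular, the limit at each fixed $\tau$ is normal with variance*
$$
\mathscr C(\tau,\tau)=\frac\omega\varphi\left\{\sum_s\frac{\tau(1-\tau)}{\varphi_s^2(\tau)}-\gamma(\tau)^\top\Sigma\,\gamma(\tau)\right\}.
$$

**Remark 1.** The uniform linearization behind Theorem 1 (Lemma S.5) does not use covariate balance. It holds for all nonnegative weights with $\sum_i(nw_i-1)^2=O_p(1)$, including weights that depend on the outcomes.

## 4 Linear estimands: sharp RDD and RKD

We now take the squared loss. The estimands are $\vartheta:=\mu_{Y,+}-\mu_{Y,-}$ and $\vartheta_\dagger:=\mu^{(1)}_{Y,+}-\mu^{(1)}_{Y,-}$. Let $\widehat\vartheta^{eb}$ be the coefficient of $I_i$ in (3). Consider also the regression (3) augmented with the regressors $Z_i$. With uniform weights, its coefficient of $I_i$ is $\widehat\vartheta^{CCFT}$. With the weights $w$, its coefficient of $I_iX_i$ is $\widehat\vartheta^{eb}_\dagger$.

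Let $\mathcal L_s:=\mathrm e_2^\top\Lambda_s^{-1}k_s$. By symmetry, $\omega_\dagger:=\int\mathcal L_s^2$ and $\varsigma:=s\int\mathcal K_s\mathcal L_s$ do not depend on $s$. Define
$$
\gamma:=\Sigma^{-1}\sum_s\mathrm{Cov}_s[Z,Y],\qquad\epsilon:=Y-Z^\top\gamma,\qquad\sigma^2:=\sum_s\mathrm{Var}_s[\epsilon],\qquad\gamma_\dagger:=\frac\varsigma\omega\Sigma^{-1}\sum_ss\,\mathrm{Cov}_s[Z,\epsilon],
$$
$$
\mathscr B_0:=\sum_ss\,c_s^{[1]}\mu^{(p+1)}_{\epsilon,s},\qquad\mathscr B_\dagger:=\sum_ss\big\{c_s^{[2]}\mu^{(p+1)}_{\epsilon,s}-c_s^{[1]}\gamma_\dagger^\top\mu^{(p+1)}_{Z,s}\big\}.
$$
The next result contains MSY's Theorems 1 and 5.

**Theorem 2.** *Let Assumptions 1–3 hold, with $nh\to\infty$ and $nh^{2p+3}=O(1)$.*

*(i) We have $\widehat\vartheta^{eb}-\widehat\vartheta^{CCFT}=o_p((nh)^{-1/2})$ and $\sqrt{nh}\,(\widehat\vartheta^{eb}-\vartheta-h^{p+1}\mathscr B_0)\rightsquigarrow\mathrm N(0,\omega\sigma^2/\varphi)$.*

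*(ii) If also $\mu^{(1)}_{Z,+}=\mu^{(1)}_{Z,-}$, then*
$$
\sqrt{nh^3}\,\big(\widehat\vartheta^{eb}_\dagger-\vartheta_\dagger-h^p\mathscr B_\dagger\big)\rightsquigarrow\mathrm N\big(0,\ (\omega_\dagger\sigma^2-\omega\,\gamma_\dagger^\top\Sigma\gamma_\dagger)/\varphi\big).
$$

## 5 Conclusion

The limit theory of the reweighted quantile RDD estimator separates into two parts. Tightness and uniform linearization require only that the rescaled weights be nonnegative and stay within bounded Euclidean distance of the vector of ones. The bias and the variance reduction come from a law of large numbers at a fixed quantile. The same law of large numbers gives the results for mean discontinuities and kinks.

---

# Supplement

**Notation.** The bandwidth conditions give $N\to\infty$, $h\to0$, and $\theta_n:=\sqrt N\,h^{p+1}=O(1)$. Throughout, $n$ is large and $C$ denotes constants that do not depend on $n$.

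Subtracting a constant from $Z$ changes neither the column space of $V$, nor the estimators, nor the limits in the theorems. We therefore assume that $\mu_Z(0)=0$, and write $\xi_i:=Z_i-\mu_Z(X_i)$.

Let $\mathcal U_+:=(0,1]$ and $\mathcal U_-:=[-1,0)$. A *window function on side $s$* is a fixed bounded measurable function that vanishes outside $\mathcal U_s$. By Markov's inequality, $N^{-1}\sum_i\mathbf 1(|u_i|\le1)|A_i|=O_p(1)$ whenever $\mu_{|A|}$ is bounded near $0$. We use this without comment.

A sequence of processes $G$ on a compact interval is called *equicontinuous* if $\sup_{|t-t'|\le\eta_n}|G(t)-G(t')|=o_p(1)$ for every sequence $\eta_n\to0$. Besides Lyapunov's central limit theorem, we use two textbook results.

* *Doob's inequality.* A right-continuous martingale $M$ on $[t_0,t_1]$ satisfies $\mathrm E\sup_tM(t)^4\le(4/3)^4\,\mathrm EM(t_1)^4$.
* *The weak convergence criterion.* An equicontinuous sequence of processes with bounded paths on $\mathcal T$, whose finite-dimensional distributions converge, converges weakly in $\ell^\infty(\mathcal T)$ to a tight limit (van der Vaart and Wellner, 1996, Theorems 1.5.4 and 1.5.7).

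## S.1 Proof of Theorem 1

The first lemma collects routine kernel calculations. Lemmas S.1–S.3 do not use Assumption 4.

**Lemma S.1.** *Let $a$ and $a'$ denote window functions.*

*(i) If $a$ is on side $s$, $\mu_{A,s}$ exists, and $\mu_{|A|^{1+\delta/2}}$ is bounded near $0$, then $N^{-1}\sum_ia(u_i)A_i\to_p\varphi\,\mu_{A,s}\int a$.*

*(ii) Consider finitely many sums $N^{-1/2}\sum_ia(u_i)A_i$, each with $\mu_A=0$ and $\mu_{|A|^{2+\delta}}$ bounded near $0$, such that all the limits $\mu_{AA',s}$ exist. They are jointly asymptotically normal with mean zero. The limiting covariance is $\varphi\,\mu_{AA',s}\int aa'$ for two sums on side $s$, and zero for sums on opposite sides.*

*(iii) Let $A$ be a linear combination of the coordinates of $B$. Put $\widehat\beta_{A,s}:=\Pi_s^{-1}N^{-1}\sum_ik_s(u_i)A_i$ and $\beta_{A,s}:=(h^j\mu^{(j)}_{A,s}/j!)_{j=0}^p$. Then*
$$
\sqrt N(\widehat\beta_{A,s}-\beta_{A,s})=\frac{\Lambda_s^{-1}}{\varphi\sqrt N}\sum_ik_s(u_i)\{A_i-\mu_A(X_i)\}+\theta_nc_s\mu^{(p+1)}_{A,s}+o_p(1).
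$$

**Proof.** In (i), the mean is $\int a(u)\mu_A(hu)f_X(hu)\,\mathrm du$, which has the stated limit. Split $A$ according to whether $|A|\le N^{1/4}$. The bounded part of the average has variance $O(N^{-1/2})$, and the other part has absolute mean $O(N^{-\delta/8})$.

In (ii), the same change of variables gives the covariances, and the Lyapunov sums of order $2+\delta$ are $O(N^{-\delta/2})$.

In (iii), the left side equals $\Pi_s^{-1}N^{-1/2}\sum_ik_s(u_i)\{A_i-r(u_i)^\top\beta_{A,s}\}$, and $\Pi_s\to_p\varphi\Lambda_s$ by (i). Taylor's theorem gives
$$
\mu_A(hu)-r(u)^\top\beta_{A,s}=h^{p+1}\big\{\mu^{(p+1)}_{A,s}u^{p+1}/(p+1)!+o(1)\big\}
$$
uniformly on $\mathcal U_s$. The claim follows from (i) and (ii). ∎

Both one-sided fits reproduce constants, so $\sum_iW_i=0$. Since $\mu_{Z,+}=\mu_{Z,-}$, part (iii) shows that the scaled covariate imbalance satisfies
$$
T:=\frac1{\sqrt N}\sum_iW_iZ_i=\sum_ss\left\{\frac1{\varphi\sqrt N}\sum_i\mathcal K_s(u_i)\xi_i+\theta_nc_s^{[1]}\mu_{Z,s}^{(p+1)}\right\}+o_p(1)=O_p(1). \tag{S.1}
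$$

The following familiar fact locates both the weights and the quantile regression coefficients.

**Lemma S.2.** *Let $\Psi$ be convex on a convex set containing $x_0$, and let $\eta>0$. Suppose that at each point $x$ of the set with $\|x-x_0\|=\eta$, some subgradient $S$ of $\Psi$ satisfies $S^\top(x-x_0)>0$. Then every minimizer lies within distance $\eta$ of $x_0$.*

**Proof.** If $\|y-x_0\|>\eta$, take $x$ on the segment from $x_0$ to $y$ with $\|x-x_0\|=\eta$. Then $y-x$ is a positive multiple of $x-x_0$, so $\Psi(y)\ge\Psi(x)+S^\top(y-x)>\Psi(x)$. ∎

**Lemma S.3.** *Let $v$ be $n\widehat w$ or $n\widetilde w$, and put*
$$
d_i:=\frac{\{\mathcal K_+(u_i)-\mathcal K_-(u_i)\}\,Z_i^\top\Sigma^{-1}T}{\omega\sqrt N}.
$$
*Then $v$ is well defined wpa1, and $\|v-\iota+d\|=o_p(1)$. Moreover, $\|v-\iota\|=O_p(1)$ and $\|v-\iota\|_4=o_p(1)$. In particular, all $v_i$ are positive wpa1.*

**Proof.** By (S.1) and the moment bound on $Z$, we have $\|d\|=O_p(1)$ and $\sum_i|d_i|^{2+\delta}=O_p(N^{-\delta/2})$. Hence $\|d\|_4\le\|d\|_{2+\delta}=o_p(1)$, and only the first assertion needs proof.

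We begin with $\widetilde w$. Uniformly in $i$,
$$
W_i=\{\mathcal K_+(u_i)-\mathcal K_-(u_i)\}/\varphi+o_p(1)\mathbf 1(|u_i|\le1).
$$
Lemma S.1(i) therefore gives $N^{-1}V^\top V\to_p(\omega/\varphi)\,\mathrm{diag}(2,\Sigma)$. Also $N^{-1/2}V^\top\iota=(0,T^\top)^\top$. It follows that
$$
(P\iota)_i=V_i^\top(V^\top V)^{-1}V^\top\iota=d_i+o_p(N^{-1/2})\,\mathbf 1(|u_i|\le1)(1+\|Z_i\|)
$$
uniformly in $i$, so $\|P\iota-d\|=o_p(1)$. By (2), $n\widetilde w=\{1+O_p(n^{-1})\}(\iota-P\iota)$, where $\|\iota-P\iota\|\le\sqrt n$. This proves the lemma for $\widetilde w$.

For $\widehat w$, use the variable $x:=nw-\iota$. Since $\sum_ix_i=0$ on the feasible set, problem (1) minimizes $\sum_i\psi(x_i)$, where $\psi(0)=\psi'(0)=0$ and $\psi''(t)=(1+t)^{-\varrho-2}$. This holds for every $\varrho$, including $0$ and $-1$.

The point $x_0:=n\widetilde w-\iota$ is feasible with finite objective wpa1. The feasible set is compact, and the objective is lower semicontinuous and strictly convex, so a unique minimizer then exists. The vector $x_0$ lies in the span of $\iota$ and the columns of $V$. The equality constraints therefore give $x_0^\top(x-x_0)=0$ for every feasible $x$.

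Choose $C$ with $|\psi'(t)-t|\le Ct^2$ for $|t|\le1/2$, and fix $\eta\in(0,1/4)$ with $4C\eta<1$. Wpa1, $\|x_0\|_4\le\eta$. Every feasible $x$ with $\|x-x_0\|=\eta$ then has $\|x\|_4\le2\eta$, and the Cauchy–Schwarz inequality yields
$$
\sum_i\psi'(x_i)(x_i-x_{0,i})\ \ge\ x^\top(x-x_0)-C\|x\|_4^2\,\eta\ \ge\ \eta^2-4C\eta^3\ >\ 0.
$$
By Lemma S.2, $\|n\widehat w-n\widetilde w\|\le\eta$ wpa1. Since $\eta$ can be arbitrarily small, the lemma holds for $\widehat w$. ∎

Let $a$ be a window function on side $s$, and suppose that $\mu_{ZA,s}$ exists and $\mu_{|A|^{2+\delta}}$ is bounded near $0$. Then the weights of Lemma S.3 satisfy
$$
\frac1{\sqrt N}\sum_i(v_i-1)a(u_i)A_i=-\frac{s\varphi}{\omega}\left(\int a\mathcal K_s\right)\mu_{ZA,s}^\top\Sigma^{-1}T+o_p(1). \tag{S.2}
$$
Indeed, the Cauchy–Schwarz inequality lets us replace $v_i-1$ by $-d_i$ at a cost of $o_p(1)$, and Lemma S.1(i) then applies to $ZA$.

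We turn to uniformity in $\tau$. Let $R_i:=F(Y_i\mid X_i)$. Given the scores, the $R_i$ with $0<|u_i|\le1$ are independent and uniform on $(0,1)$. For these observations, Assumption 4(iv) gives
$$
Y_i\le y\iff R_i\le F(y\mid X_i)\qquad\text{whenever }|y-Q(\tau\mid X_i)|<\varepsilon\text{ for some }\tau\in\mathcal T. \tag{S.3}
$$
Thus $U_i(t)=t-\mathbf 1(R_i\le t)$ for $t\in\mathcal T$. We use this formula to define $U_i(t)$ on all of $[0,\bar t\,]$, where $\bar t:=(1+\overline\tau)/2$. For a window function $a$ and weights $v$, let
$$
G_a(t):=\frac1{\sqrt N}\sum_iv_i\,a(u_i)\,U_i(t),\qquad t\in[0,\bar t\,].
$$

**Lemma S.4.** *Let $v$ be any random vector with $\|v-\iota\|=O_p(1)$. Then $G_a$ is equicontinuous and $\sup_t|G_a(t)|=O_p(1)$.*

**Proof.** First consider the process $G_a^\circ$ with $v=\iota$. For $R$ uniform and $t<t'$, we have $\Pr(R>t'\mid R>t)=(1-t')/(1-t)$. Hence $\mathbf 1(R>t)/(1-t)$ is a martingale, with second moment $1/(1-t)$. Since
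$$
\frac{U_i(t)}{1-t}=\frac{\mathbf 1(R_i>t)}{1-t}-1,
$$
the process $M(t):=G_a^\circ(t)/(1-t)$ is a right-continuous martingale with $M(0)=0$. Its filtration is generated by the scores and the indicators up to time $t$.

An increment of $M$ over an interval of length at most $\eta\le1$ is a sum of i.i.d. centered terms $\zeta_i$ with $\mathrm E\zeta_i^2\le C\eta h/N$ and $\mathrm E\zeta_i^4\le Ch/N^2$. Its fourth moment is at most
$$
3(n\,\mathrm E\zeta_1^2)^2+n\,\mathrm E\zeta_1^4\le C(\eta^2+N^{-1}).
$$
Cut $[0,\bar t\,]$ at the multiples of $\eta$, apply Doob's inequality on each piece to the increment from its left endpoint, and add the bounds. Points within distance $\eta$ lie in the same or adjacent pieces, so
$$
\mathrm E\sup_{|t-t'|\le\eta}|M(t)-M(t')|^4\le C\left(\eta+\frac1{N\eta}\right).
$$
Taking $\eta=\max\{\eta_n,N^{-1/2}\}$ and $\eta=1$ proves the two claims for $M$, and hence for $G_a^\circ$.

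Now let $v$ be general. For $t<t'$, put $\chi_i:=U_i(t')-U_i(t)=t'-t-\mathbf 1(t<R_i\le t')$. Then $\chi_i^2\le|\chi_i|\le2(t'-t)-\chi_i$. By the Cauchy–Schwarz inequality, the squared increment of $G_a-G_a^\circ$ over $[t,t']$ is at most
$$
\frac{\|v-\iota\|^2}N\sum_ia^2(u_i)\chi_i^2\le\|v-\iota\|^2\left\{\frac{2(t'-t)}N\sum_ia^2(u_i)+\frac2{\sqrt N}\sup|G^\circ_{a^2}|\right\}.
$$
The right side is $O_p(1)\,(t'-t+N^{-1/2})$, uniformly in $(t,t')$. As $G_a(0)=G_a^\circ(0)=0$, both claims follow. ∎

Let $\widehat\beta_s(\tau)$ be any minimizer over $b$ of
$$
\sum_iv_iK(u_i)\mathbf 1(su_i>0)\,\rho_\tau\big(Y_i-r(u_i)^\top b\big). \tag{S.4}
$$
For nonnegative weights a minimizer exists, because the objective is convex, piecewise linear, and bounded below. Put $\beta_s(\tau):=(h^j\kappa_s^{(j)}(\tau)/j!)_{j=0}^p$, and define $G_{k_s}$ coordinatewise.

**Lemma S.5.** *Let $v$ be any random vector that is nonnegative wpa1 and satisfies $\|v-\iota\|=O_p(1)$. Then, uniformly in $\tau\in\mathcal T$,*
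$$
\sqrt N\{\widehat\beta_s(\tau)-\beta_s(\tau)\}=\Delta_s(\tau)+o_p(1),\qquad\Delta_s(\tau):=\frac{\Lambda_s^{-1}G_{k_s}(\tau)}{\varphi\,\varphi_s(\tau)}+\theta_nc_s\kappa_s^{(p+1)}(\tau).
$$

**Proof.** Work on the event that $v$ is nonnegative. Write $b=\beta_s(\tau)+\Delta/\sqrt N$ and $q(u):=r(u)^\top b$. As a function of $\Delta$, the objective (S.4) is convex and has the subgradient
$$
S(\tau,\Delta):=\frac1{\sqrt N}\sum_iv_ik_s(u_i)\{\mathbf 1(Y_i\le q(u_i))-\tau\}.
$$
Fix $D<\infty$. Up to (S.6), all bounds and remainders are uniform in $\tau\in\mathcal T$, $\|\Delta\|\le D$, and $u\in\mathcal U_s$. Define
$$
g(u):=\varphi_s(\tau)\left\{r(u)^\top\Delta-\theta_n\kappa_s^{(p+1)}(\tau)\frac{u^{p+1}}{(p+1)!}\right\}.
$$
Both $|g|$ and $|g'|$ are bounded by some constant $L>0$. By Taylor's theorem and Assumption 4(ii), $\sqrt N\{q(u)-Q(\tau\mid hu)\}=g(u)/\varphi_s(\tau)+o(1)$. By Assumption 4(iii) and (iv), the conditional density between $Q(\tau\mid hu)$ and $q(u)$ is $\varphi_s(\tau)+o(1)$. Hence
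$$
F(q(u)\mid hu)=\tau+N^{-1/2}\{g(u)+o(1)\}. \tag{S.5}
$$

Let $a$ be a coordinate of $k_s$, and let $S_a$ be the corresponding coordinate of $S$. The function $a$ has constant sign, so after changing the signs of both if necessary, $0\le a\le K$. Cut $\mathcal U_s$ into $m$ equal cells. Let $z_j$ be the midpoint of cell $j$, and let $a_j$ be $a$ times the indicator of that cell. Put
$$
g_j:=g(z_j)+2L/m,\qquad t_j:=\tau+g_j/\sqrt N .
$$
For large $n$, we have $t_j\in[0,\bar t\,]$, and (S.5) is at most $t_j$ throughout cell $j$. By (S.3), $\mathbf 1(Y_i\le q(u_i))\le\mathbf 1(R_i\le t_j)$ for the observations in that cell. Therefore
$$
S_a(\tau,\Delta)\le\sum_{j=1}^m\left\{\frac{g_j}N\sum_iv_ia_j(u_i)-G_{a_j}(t_j)\right\}.
$$

For fixed $m$, the $a_j$ are finitely many window functions that do not depend on $(\tau,\Delta)$. Since $|t_j-\tau|\le3L/\sqrt N$, Lemma S.4 gives $G_{a_j}(t_j)=G_{a_j}(\tau)+o_p(1)$. Lemma S.1(i) and the Cauchy–Schwarz inequality give $N^{-1}\sum_iv_ia_j(u_i)\to_p\varphi\int a_j$. Finally, $g_j\le g+3L/m$ on cell $j$, and $\int a\le1$. Thus
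$$
S_a(\tau,\Delta)\le\varphi\int ag-G_a(\tau)+\frac{3\varphi L}m+o_p(1).
$$
The choice $g_j:=g(z_j)-2L/m$ gives the reverse inequality, with $-3\varphi L/m$ in place of $3\varphi L/m$. Since $m$ is arbitrary,
$$
S(\tau,\Delta)=\varphi\int k_sg-G_{k_s}(\tau)+o_p(1)=\varphi\,\varphi_s(\tau)\Lambda_s\{\Delta-\Delta_s(\tau)\}+o_p(1). \tag{S.6}
$$

Fix $\eta>0$. By Lemma S.4, $\sup_\tau\|\Delta_s(\tau)\|=O_p(1)$. As $D$ is arbitrary, (S.6) holds uniformly over $\tau\in\mathcal T$ and the spheres $\|\Delta-\Delta_s(\tau)\|=\eta$. On these spheres,
$$
S(\tau,\Delta)^\top\{\Delta-\Delta_s(\tau)\}\ge\lambda\eta^2-o_p(1),
$$
where $\lambda>0$ is a lower bound on the eigenvalues of $\varphi\,\varphi_s(\tau)\Lambda_s$ over $\mathcal T$. Wpa1, Lemma S.2 therefore places every minimizing $\Delta$ within $\eta$ of $\Delta_s(\tau)$, simultaneously for all $\tau$. ∎

**Proof of Theorem 1.** Take $v=nw$. By Lemma S.3, these weights satisfy the hypotheses of Lemmas S.4 and S.5. In the parameters $b_0$ and $b_0+b_1$, problem (3) separates into two one-sided problems, which are (S.4) after rescaling the coefficients by powers of $h$. Hence $\widehat\vartheta^{eb}(\tau)=\sum_ss\,\widehat\beta_s^{[1]}(\tau)$. By Lemma S.5, the process in the theorem equals $\mathbb Z_n(\tau)+o_p(1)$ uniformly in $\tau$, where
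$$
\mathbb Z_n(\tau):=\sum_ss\left\{\frac{G_{\mathcal K_s}(\tau)}{\varphi\,\varphi_s(\tau)}+\theta_nc_s^{[1]}\gamma(\tau)^\top\mu_{Z,s}^{(p+1)}\right\}.
$$
The functions $1/\varphi_s(\cdot)$ and $\gamma(\cdot)$ are continuous on $\mathcal T$, so $\mathbb Z_n$ is equicontinuous by Lemma S.4.

It remains to find the finite-dimensional limits. Fix $\tau$ and apply (S.2) with $a=\mathcal K_s$ and $A=U(\tau)$:
$$
G_{\mathcal K_s}(\tau)=\frac1{\sqrt N}\sum_i\mathcal K_s(u_i)U_i(\tau)-s\varphi\,\mu_{ZU(\tau),s}^\top\Sigma^{-1}T+o_p(1).
$$
The terms involving $T$ contribute $-\gamma(\tau)^\top T$ to $\mathbb Z_n(\tau)$. Substituting (S.1) cancels the terms involving $\theta_n$ and leaves
$$
\mathbb Z_n(\tau)=\sum_s\frac s{\varphi\sqrt N}\sum_i\mathcal K_s(u_i)\left\{\frac{U_i(\tau)}{\varphi_s(\tau)}-\xi_i^\top\gamma(\tau)\right\}+o_p(1).
$$
The variables in braces have conditional mean zero and bounded conditional moments of order $2+\delta$. Moreover, near the cutoff,
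$$
\mathrm E[U(\tau)U(\tau')\mid X]=\min\{\tau,\tau'\}-\tau\tau',\qquad\mathrm E[\xi U(\tau)\mid X]=\mu_{ZU(\tau)}(X),\qquad\mathrm E[\xi\xi^\top\mid X]=\mathrm{Var}[Z\mid X].
$$
By Lemma S.1(ii), the finite-dimensional limits of $\mathbb Z_n$ are mean-zero normal with covariance $\mathscr C$. The weak convergence criterion and Slutsky's lemma complete the proof. ∎

## S.2 Proof of Theorem 2

Let $v=nw$, and let $\Pi_s^v$ and $\widehat\beta^v_{A,s}$ be $\Pi_s$ and $\widehat\beta_{A,s}$ with the weights $v_i$ inserted in all sums. Since $\max_i|v_i-1|=o_p(1)$ by Lemma S.3, inserting these weights does not change the limit in Lemma S.1(i). In particular, $\Pi_s^v\to_p\varphi\Lambda_s$.

For $A$ as in Lemma S.1(iii), the normal equations give
$$
\sqrt N(\widehat\beta^v_{A,s}-\widehat\beta_{A,s})=(\Pi^v_s)^{-1}\frac1{\sqrt N}\sum_i(v_i-1)k_s(u_i)\{A_i-r(u_i)^\top\widehat\beta_{A,s}\}.
$$
Here $r(u)^\top\widehat\beta_{A,s}=\mu_{A,s}+o_p(1)$ uniformly on $\mathcal U_s$. By the Cauchy–Schwarz inequality, the braces may be replaced by $A_i-\mu_{A,s}$ at a cost of $o_p(1)$. Then (S.2) yields
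$$
\sqrt N(\widehat\beta^v_{A,s}-\widehat\beta_{A,s})=-\frac s\omega\left(\Lambda_s^{-1}\int k_s\mathcal K_s\right)\mathrm{Cov}_s[Z,A]^\top\Sigma^{-1}T+o_p(1). \tag{S.7}
$$
The first two coordinates of the vector in parentheses are $\omega$ and $s\varsigma$. Write $J_j(A):=\sum_ss\,\widehat\beta^{[j]}_{A,s}$ for the estimated jump in the $j$-th coefficient, and $J_j^v(A)$ for its weighted version. Both are linear in $A$, and we apply them to $Z$ coordinatewise.

**Proof of Theorem 2.** Parametrize the augmented regression by the two one-sided polynomials in $u_i$ and the coefficient of $Z_i$. Because $\mu_Z(0)=0$, Lemma S.1(i) shows that its normalized Gram matrix converges in probability to $\varphi\,\mathrm{diag}(\Lambda_+,\Lambda_-,\Sigma/2)$. The normalized cross-products with $Y$ also converge, and their $Z$ block has limit $(\varphi/2)\sum_s\mathrm{Cov}_s[Z,Y]$. The unweighted and weighted coefficients of $Z_i$, denoted $\widehat\gamma$ and $\widehat\gamma^v$, therefore both converge in probability to $\gamma$.

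For (i), note that $J_1(Z)=T/\sqrt N$. By (S.7) and the normal equations,
$$
\widehat\vartheta^{eb}=J_1^v(Y)=J_1(Y)-\gamma^\top J_1(Z)+o_p(N^{-1/2}),\qquad\widehat\vartheta^{CCFT}=J_1(Y)-\widehat\gamma^\top J_1(Z).
$$
Both equal $J_1(\epsilon)+o_p(N^{-1/2})$. Since $\mu_{\epsilon,+}-\mu_{\epsilon,-}=\vartheta$, Lemma S.1(ii) and (iii) give the normal limit.

For (ii), we have $h\widehat\vartheta^{eb}_\dagger=J_2^v(\epsilon)-(\widehat\gamma^v-\gamma)^\top J_2^v(Z)$. The condition $\mu^{(1)}_{Z,+}=\mu^{(1)}_{Z,-}$, Lemma S.1(iii), and (S.7) give $J_2^v(Z)=O_p(N^{-1/2})$. Applying (S.7) to $\epsilon$, we obtain
$$
\sqrt N\,h\,\widehat\vartheta^{eb}_\dagger=\sqrt N\,J_2(\epsilon)-\gamma_\dagger^\top T+o_p(1).
$$
Since $\mu^{(1)}_{\epsilon,+}-\mu^{(1)}_{\epsilon,-}=\vartheta_\dagger$, Lemma S.1(iii) and (S.1) turn this into
$$
\sqrt{nh^3}\,\big(\widehat\vartheta^{eb}_\dagger-\vartheta_\dagger-h^p\mathscr B_\dagger\big)=\sum_s\frac s{\varphi\sqrt N}\sum_i\Big[\mathcal L_s(u_i)\{\epsilon_i-\mu_\epsilon(X_i)\}-\mathcal K_s(u_i)\,\xi_i^\top\gamma_\dagger\Big]+o_p(1).
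$$
By Lemma S.1(ii), the limit is mean-zero normal with variance
$$
\frac1\varphi\left\{\omega_\dagger\sigma^2-2\varsigma\sum_ss\,\mathrm{Cov}_s[Z,\epsilon]^\top\gamma_\dagger+\omega\,\gamma_\dagger^\top\Sigma\gamma_\dagger\right\}=\frac{\omega_\dagger\sigma^2-\omega\,\gamma_\dagger^\top\Sigma\gamma_\dagger}{\varphi},
$$
where the equality uses the definition of $\gamma_\dagger$. ∎
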